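# THE MIXING RATE OF A KERNEL-ESTIMATED MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

**Abstract**

With equal bandwidths, the kernel estimate of a transition density is itself the transition density of a Markov chain. We ask whether this chain mixes as fast as the one that produced the data. We consider a geometrically ergodic chain on the line with a positive, continuous, bounded transition density. The sample is wrapped cyclically, the kernel is symmetric, log-concave and compactly supported, and the bandwidth satisfies $a\log^2n\to0$ and $na^2/\log^2n\to\infty$. The estimated spectral gap is then at least of order $1/\log^2n$. Under a tail and smoothness condition that strengthens the Hilbert–Schmidt property, the nonzero eigenvalues are consistently estimated. In general the gap is not, whichever such bandwidth is used. For Gaussian ARCH(1) data with finite variance it falls below any positive number with probability bounded away from zero, and for some uniformly ergodic chains it is $O_p(1/\log n)$. For Gaussian AR(1) data the eigenvalues are consistent, but the maximal correlations have a sharp threshold. With bandwidth of order $n^{-1/6}$, the lag-one maximal correlation is consistent if the autocorrelation is below $2/3$ in modulus, and tends to one if it is above.

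Keywords: Transition density estimation; spectral gap; maximal correlation; bandwidth choice.

JEL No.: C14, C22

## 1 Introduction

At a fixed point, kernel estimates of marginal and transition densities are largely insensitive both to weak serial dependence and to the tails of the data; see Roussas (1969), Rosenblatt (1970) and Robinson (1983). Chen, Linton and Robinson (2001) mention the second feature as an attraction in the study of volatility. They also point out that the conditional density estimate integrates to one when its numerator and denominator use the same bandwidth. It is then a transition density in its own right, so the mixing conditions which they impose on the data can be examined for the estimate. Does the estimated chain inherit the mixing rate of the true one?

Earlier work on related questions mostly avoids the region where data are scarce. Rajarshi (1990), Paparoditis and Politis (2002) and Horowitz (2003) used estimated chains for resampling, with compactness conditions or trimming. Darolles, Florens and Gouriéroux (2004) studied kernel estimates of canonical correlations on compact sets, and Gobet, Hoffmann and Reiss (2004) used projection estimates of an eigenvalue of a diffusion on an interval. Christensen (2017) treated sieve estimates of a principal eigenvalue, given consistency in operator norm. Spectral gaps have also been estimated for finite state spaces (Hsu et al., 2019) and, by simulation, for known trace-class operators (Qin, Hobert and Khare, 2019). We know of no result on the gap of the untrimmed kernel estimate on an unbounded state space. There, as Theorem 4 shows, consistency in operator norm can fail even for a Gaussian autoregression.

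We work with a cyclically wrapped sample, a symmetric log-concave kernel of compact support, and bandwidths that satisfy the usual conditions with logarithmic margins. The answer depends on whether the chain can make short loops in its tails. A Gaussian autoregression almost never does, and its eigenvalues are estimated correctly. An ARCH(1) sample contains, with probability bounded away from zero, an isolated run of large observations that returns to within a bandwidth of its starting point. The estimated chain can circle this run repeatedly, and it acquires a spurious eigenvalue near the unit circle. For some uniformly ergodic chains such runs are plentiful and the estimated gap tends to zero.

Small subgraphs are a known source of outlying eigenvalues in sparse random graphs (Zhang and Rohe, 2018; Coste, 2023). The difficulty here is that the estimated operator is not normal, so an almost closed loop does not by itself yield an eigenvalue. We overcome this by averaging over the position of a single observation. Averaging over a rank-one perturbation is familiar for self-adjoint operators (Simon and Wolff, 1986). Our version integrates Jensen's formula, as is done in value distribution theory (Nevanlinna, 1970).

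Section 2 describes the estimated chain. Section 3 lists the assumptions and gives a lower bound for the gap, a consistency theorem, and the bandwidth threshold for Gaussian autoregressions. Section 4 proves the inconsistency results.

## 2 The Chain Generated by a Kernel Estimate

Let $\{X_i\}$ be a stationary Markov chain. Write $f(z)$ for the density of $X_1$, $f(y,z)$ for that of $(X_2,X_1)$, and $f_j(y\mid z)$ for the $j$-step transition density, omitting $j$ when it is one. The transition operator $Pg(z)=\int g(y)f(y\mid z)dy$ acts on $L^2(f)$. The maximal correlation $\rho(j)$ is the norm of $P^j$ on functions of mean zero, and

$$\beta(j)=\iint|f_j(y\mid z)-f(y)|f(z)\,dy\,dz .$$

Given $X_1,\dots,X_n$, put $K_a(u)=K(u/a)/a$ and

$$\hat f(z)=\frac1n\sum_{i=1}^nK_a(z-X_i),\qquad \hat f(y,z)=\frac1n\sum_{i=1}^nK_a(y-X_{i+1})K_a(z-X_i).\tag{2.1}$$

On the set where $\hat f(z)>0$, let $\hat f(y\mid z)=\hat f(y,z)/\hat f(z)$. In (2.1) we read $X_{n+1}$ as $X_1$. Apart from this change in one summand, to which we return at the end, this is the equal-bandwidth estimate of Chen, Linton and Robinson (2001). Denote its transition operator by $\hat P$.

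**Property 1:** The estimated chain has invariant density $\hat f$.

**Property 2:** The nonzero eigenvalues of $\hat P$, with multiplicities, are those of the $n\times n$ matrix $\Pi S$, where $(\Pi u)_i=u_{i+1}$ is the cyclic shift and

$$S_{ij}=\int\frac{K_a(x-X_i)K_a(x-X_j)}{n\hat f(x)}\,dx .\tag{2.2}$$

The matrix $S$ is symmetric, stochastic and nonnegative definite.

Property 1 holds because both marginals of $\hat f(y,z)$ equal $\hat f$. For Property 2, give $\mathbb C^n$ the norm $\|u\|^2=n^{-1}\sum|u_i|^2$, and define $T:L^2(\hat f)\to\mathbb C^n$ by $(Tg)_i=\int g(x)K_a(x-X_i)dx$. Then $T^*u=\sum_iu_iK_a(\cdot-X_i)/(n\hat f)$, so $\hat P=T^*\Pi T$ and $S=TT^*$. (Products of a permutation and a symmetric stochastic matrix are studied, for a different purpose, by Chatterjee and Diaconis, 2020.)

For a stochastic matrix or compact transition operator $Q$, let $\lambda(Q)$ be the largest modulus in its spectrum after one copy of the eigenvalue 1 has been removed. Put $\hat\lambda=\lambda(\Pi S)$, and call $1-\hat\lambda$ the estimated spectral gap. If $\hat\rho(j)$ and $\hat\beta(j)$ are the mixing coefficients of the estimated chain, then

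$$\hat\lambda=\lim_{j\to\infty}\hat\rho(j)^{1/j}=\lim_{j\to\infty}\hat\beta(j)^{1/j}.$$

The first equality is the spectral radius formula. The second holds because the joint densities at all lags lie in one finite-dimensional space, on which all norms are equivalent. Thus $\hat\lambda$ is exactly the geometric mixing rate of the estimated chain.

## 3 Asymptotic Theory of the Estimated Chain and Bandwidth Choice

We use the following conditions. The letters $C$ and $c$ denote generic positive constants, and "with high probability" means with probability tending to one.

**Assumption P:** $\{X_i\}$ is a stationary Markov chain on the real line, $f(z)$ and $f(y,z)$ are positive and continuous, and $f(y\mid z)$ is bounded.

**Assumption M:** For some $\gamma<1$ and some function $V\ge1$ with $Vf$ bounded and integrable,

$$\int|f_j(y\mid z)-f(y)|dy\le V(z)\gamma^j\quad\text{for all }z\text{ and }j\ge1 .$$

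**Assumption K:** $K$ is a symmetric log-concave probability density with support $[-1,1]$.

**Assumption B:** $a\log^2n\to0$ and $na^2/\log^2n\to\infty$.

**Assumption H:** The marginal density is differentiable, with $|f'|\le Cf(1+|\log f|)$. For some $0<\theta<\nu\le1$,

$$f(y,z)\le C\{f(y)f(z)\}^{(1+\nu)/2},\qquad\int f^\theta<\infty .$$

**Assumption L:** There is a constant $C$ such that, for every small $t>0$, there are an interval $J_t$ of length $w_t$ and a number $v_t\in[1,w_t]$ with the following properties:

(i) $t/C\le f\le t$ on $J_t$;

(ii) $1/C\le v_tf(y\mid z)\le C$ whenever $y,z\in J_t$ and $|y-z|\le v_t$.

**Remarks:** (1) Assumption M is a form of geometric ergodicity, and gives $\beta(j)\le C\gamma^j$. Put $\tau(z)=1+\sum_{j\ge1}\int|f_j(y\mid z)-f(y)|dy$. Under P and M,

$$\tau(z)\le C(1+|\log f(z)|),\qquad\sum_{j=1}^nf_j(y\mid z)\le nf(y)+C\tau(z).\tag{3.1}$$

The first bound comes from summing $\min\{2,C\gamma^j/f(z)\}$. The second comes from the identity $f_{j+1}(y\mid z)-f(y)=\int f(y\mid x)\{f_j(x\mid z)-f(x)\}dx$.

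(2) Assumption K covers the uniform, triangular, Epanechnikov and biweight kernels. It implies that $K$ is bounded, and bounded away from zero on $[-1/2,1/2]$. Assumption B allows $a$ of order $n^{-\delta}$ for every $0<\delta<1/2$.

(3) Assumption H makes $P$ a Hilbert–Schmidt operator. It does not require light tails, since independent Cauchy variables satisfy it.

(4) Assumption L is an alternative to H. It says that far out in the tail the chain can still take steps over which $f$ changes by only a bounded factor.

**Lemma 1** *Let P and M hold. There is a constant $C$ such that, for large $n$ and any function $0\le g\le b$, with $\mu=nEg(X_2,X_1)$,*

$$\Pr\Big(\Big|\sum_{i=1}^ng(X_{i+1},X_i)-\mu\Big|>\frac\mu2+Cb\log^2n\Big)\le n^{-3}.$$

*Proof.* The term $i=n$ can be dropped at a cost of at most $b$. Split the other indices into $q=\lceil C\log n\rceil$ arithmetic progressions of step $q$. By induction on the number of terms, the joint law of the pairs along each progression is within $n\beta(q-1)\le n^{-5}$, in total variation, of that of independent pairs. For independent terms, Bernstein's inequality bounds the deviation by half the mean plus $Cb\log n$, except with probability $n^{-5}$. Sum over the progressions. ∎

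We apply the lemma to *cells*, the intervals of a grid of mesh $a/2$. Each interval $[z-a/2,z+a/2]$ contains a cell, and each $[z-a,z+a]$ is covered by six. Our first theorem limits how slowly the estimated chain can mix.

**Theorem 2** *Under P, M, K and B there is $c>0$ such that $1-\hat\lambda\ge c/\log^2n$ with high probability.*

*Proof.* By Lemma 1, applied to cells and products of cells, with high probability

$$\hat f(y,z)\ge c,\qquad\hat f(z)\le C\qquad(|y|,|z|\le2).\tag{3.2}$$

For a stationary, irreducible, geometrically ergodic chain, the hitting time of a set of positive probability has a finite exponential moment (Meyn and Tweedie, 1993, Chapter 15). So with high probability, any $m=\lceil C\log n\rceil$ cyclically consecutive indices include one from $G=\{i:|X_i|\le1\}$.

Since $\Pi S$ is doubly stochastic, we can choose $u$ with $\Pi Su=\lambda u$, $|\lambda|=\hat\lambda$, $\sum u_i=0$ and $\|u\|=1$. Put $\varepsilon^2=1-\hat\lambda^2$ and $g=T^*u$. Since $0\le S\le I$,

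$$\|\Pi u-\lambda u\|^2=\|u-Su\|^2\le\langle u,(I-S)u\rangle\le\langle u,(I-S^2)u\rangle=\varepsilon^2 .$$

Also

$$\frac1n\sum_i\int|u_i-g(x)|^2K_a(x-X_i)dx=\langle u,(I-S)u\rangle\le\varepsilon^2 .$$

The triangle inequality now gives $\iint|g(y)-\lambda g(z)|^2\hat f(y,z)\,dy\,dz\le9\varepsilon^2$. Let $\bar g$ be the average of $g$ over $[-2,2]$. By (3.2) and Jensen's inequality, $\int_{-2}^2|g-\lambda\bar g|^2\le C\varepsilon^2$. Hence $|\bar g-\lambda\bar g|\le C\varepsilon$ and $\int_{-2}^2|g-\bar g|^2\le C\varepsilon^2$.

Put $h_i=u_i-\bar g$ and $e=\Pi h-\lambda h$. The preceding bounds give $\|e\|\le C\varepsilon$ and $\|h1_G\|\le C\varepsilon$, while $\|h\|\ge1$. Because $|h_{i+1}|\le|h_i|+|e_i|$,

$$|h_i|\le\sum_{j=i-m}^i\{|h_j|1_G(j)+|e_j|\}.$$

Therefore $1\le Cm\varepsilon$. The result follows since $1-\hat\lambda\ge\varepsilon^2/2$. ∎

We turn to consistency.

**Theorem 3** *Let P, K, B and H hold.*

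*(i) If $r>0$ is not the modulus of an eigenvalue of $P$, the eigenvalues of $\hat P$ of modulus above $r$ converge in probability, with multiplicities, to those of $P$. In particular $\hat\lambda\to_p\lambda(P)<1$.*

*(ii) For a fixed lag $k$, we have $\hat\rho(k)\to_p\rho(k)$ provided that*

$$a(na)^\zeta\to\infty\quad\text{for some }\zeta<k\nu-(k+1)\theta .\tag{3.3}$$

*Proof.* We show that $\hat P$ is close to $P$ plus a nilpotent operator. Multiplication by $f^{1/2}$ and $\hat f^{1/2}$ carries $P$ and $\hat P$ to operators $A$ and $\hat A$ on $L^2(dx)$, with kernels

$$\kappa(y,z)=\frac{f(y,z)}{\{f(y)f(z)\}^{1/2}},\qquad\hat\kappa(y,z)=\frac{\hat f(y,z)}{\{\hat f(y)\hat f(z)\}^{1/2}},$$

where $0/0=0$.

Put $\psi=f^{\nu/2}\in L^2$. By H, $\kappa(y,z)\le C\psi(y)\psi(z)$, so $A$ is compact and the maximal correlation $\rho(1)$ is attained. Since $f(y,z)>0$, it follows that $\rho(1)<1$. Let $\kappa_j$ be the kernel of $A^j$, and $A_\infty$ the projection onto $f^{1/2}$. For $j\ge2$, the kernel of $A^j-A_\infty$ is $\langle\kappa(\cdot,z),(A^{j-2}-A_\infty)\kappa(y,\cdot)\rangle$. Thus for some $\gamma<1$ and all $j\ge1$,

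$$|\kappa_j(y,z)-\{f(y)f(z)\}^{1/2}|\le C\gamma^j\psi(y)\psi(z).\tag{3.4}$$

In particular M holds with $V=Cf^{(\nu-1)/2}$, and Lemma 1 is available.

Put

$$t=\frac{\log^3n}{na},\qquad D=\{f>t\},\qquad N=1_{D^c}\hat A1_{D^c}.$$

By H, $\log\max(f,n^{-2})$ has Lipschitz constant $O(\log n)$. So $\max(f,n^{-2})$ changes by a factor $1+o(1)$ over distances $O(a)$. In particular each cell within distance $2a$ of $D$ has probability at least $1/n$, and there are at most $n$ such cells.

*Step 1: a drift inequality on $D$.* Let $\eta=(1+\nu)/2-\theta$ and $W=\max(f,t)^{-\eta}$. By Lemma 1 and H, with high probability we have, for all $z\in D$, both $\hat f(z)\ge cf(z)$ and

$$\sum_i1(|X_i-z|\le a)W(X_{i+1})\le Cnaf(z)^{(1+\nu)/2}+Ct^{-\eta}\log^2n .$$

Also $K_a*W\le CW$. Dividing by $na\hat f(z)$, and using $t^{1-\eta}/f\le W$ on $D$, we obtain

$$\hat PW\le C\{f^{\nu-\theta}+1/\log n\}W\quad\text{on }D.\tag{3.5}$$

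The bound in H is symmetric in $y$ and $z$, so (3.5) also holds for the adjoint $\hat P^*$.

*Step 2: approximation in norm.* We claim that

$$\|\hat A-A-N\|\to_p0 .\tag{3.6}$$

Since $1_{D^c}\le t^\eta W$ and $\eta\ge\nu-\theta$, the Cauchy–Schwarz inequality and (3.5) give

$$\|1_D\hat A1_{D^c}\|^2\le\sup_D\hat P1_{D^c}\le C(t^{\nu-\theta}+1/\log n)\to0 .$$

The same bound holds for $1_{D^c}\hat A1_D$.

Next let $F=[-R,R]$, which lies in $D$ for large $n$. Schur's test says that an operator $B$ with nonnegative kernel satisfies $\|B\|^2\le c_1c_2$ if $BW\le c_1W$ and $B^*W\le c_2W$. By (3.5), the squared norms of $1_{D\setminus F}\hat A1_D$ and $1_D\hat A1_{D\setminus F}$ are therefore at most $C\sup_{|z|>R}f(z)^{\nu-\theta}+o(1)$. This is small for large $R$, because $f$ is Lipschitz and integrable. By compactness, $\|A-1_FA1_F\|$ is also small for large $R$.

It remains to treat $F\times F$. The $\rho(j)$ are summable, so the integrated variance of $\hat f(y,z)$ is $O(1/(na^2))$. The wrapped summand has $L^2$ norm $O(1/(na))$, and the bias tends to zero on compact sets. Hence $\hat f(y,z)\to_pf(y,z)$ in $L^2(F\times F)$. Likewise $\hat f\to_pf$ in $L^2(F)$. Since $\hat f\ge cf$ on $F$, we get $\hat\kappa\to_p\kappa$ in $L^2(F\times F)$. This proves (3.6).

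*Step 3: under (3.3), $N^k=0$ with high probability.* Let $D'=\{f\le2t\}$. If $N^k\ne0$, there are indices $i_1,\dots,i_k$ such that

$$X_{i_l},X_{i_l+1}\in D'\quad(l\le k),\qquad|X_{i_l+1}-X_{i_{l+1}}|\le2a\quad(l<k).$$

With high probability $X_n\notin D'$, so we may assume that no $i_l$ equals $n$. If the indices are distinct, call the sequence an open path of length $m=k$. Otherwise it contains a closed path. By this we mean $m<k$ distinct indices satisfying the same conditions and, after relabelling, also $|X_{i_m+1}-X_{i_1}|\le2a$. We bound the expected number of paths of each kind.

Suppose the $m$ indices, sorted in increasing order, form $q$ maximal runs of consecutive integers. The path then involves $m+q$ observations. There are boundedly many choices for the run lengths and for the order in which the path uses the indices; fix one. At times separated by lags $j_1,j_2,\dots$, the joint density is

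$$f(x_1)^{1/2}\kappa_{j_1}(x_2,x_1)\kappa_{j_2}(x_3,x_2)\cdots f(x_{m+q})^{1/2}.$$

On $D'$ we have $f^{1/2}\le Ct^{(1-\nu)/2}\psi$, and so by (3.4), $\sum_{j\le n}\kappa_j(y,z)\le Cnt^{1-\nu}\psi(y)\psi(z)$. Summed over the positions of the runs, the joint density is therefore at most

$$C(nt^{1-\nu})^q\prod_{l=1}^{m+q}f(x_l)^\nu .$$

The proximity conditions link the variables into at most $m+1$ clusters for an open path, and at most $m$ for a closed one. On integrating, one variable in each cluster contributes $\int_{D'}f^\nu\le Ct^{\nu-\theta}$. Each remaining variable contributes the smaller factor $Cat^\nu$. The expected numbers of closed and open paths are thus bounded by finite sums of terms

$$C(nat)^qt^{m(\nu-\theta)}\qquad\text{and}\qquad C(nat)^qa^{-1}t^{k\nu-(k+1)\theta},$$

respectively. Here $nat=\log^3n$ and $na\ge n^{1/2}$. So the first terms tend to zero, and the second do so under (3.3).

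*Step 4: conclusion.* Put $A_n=1_DA1_D+N$. This operator is block diagonal, $\|N\|\le1$, and $\|1_DA1_D-A\|\to0$. By (3.6), $\|\hat A-A_n\|\to_p0$. Under (3.3) it follows that $\|\hat A^k-A^k\|\to_p0$. Local convergence of the densities also gives $\hat f^{1/2}\to_pf^{1/2}$ in $L^2$. Subtracting the projections onto these two functions proves (ii).

By B, condition (3.3) holds with $\zeta=1$ for some fixed $k$. With high probability we then have $\|(\lambda-N)^{-1}\|\le\sum_{j=1}^k|\lambda|^{-j}$ for all $\lambda\ne0$. So the resolvent of $A_n$ is uniformly bounded on any closed set that avoids the spectrum of $A$, and it differs there from the resolvent of $\hat A$ by $o_p(1)$. Hence, with high probability, $\hat A$ has no eigenvalue in such a set. Finally integrate the resolvents around a small circle about a nonzero eigenvalue of $A$. The block $N$ contributes nothing, so the spectral projections of $\hat A$ and $A$ have the same rank with high probability. This proves (i). ∎

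The nilpotent part is invisible to the eigenvalues but not to the maximal correlations. For Gaussian autoregressions, the bandwidth exponent given by (3.3) is sharp.

**Theorem 4** *Let $\{X_i\}$ be a stationary Gaussian AR(1) process with coefficient $\varphi$, $|\varphi|<1$. Let K hold, let $a=a_0n^{-\delta}$ with $a_0>0$ and $0<\delta<1/2$, and put*

$$k^*=\frac{\delta}{1-\delta}\cdot\frac{1+|\varphi|}{1-|\varphi|}.$$

*Then $\hat\lambda\to_p|\varphi|$, and for each fixed $k\ge1$,*

$$\hat\rho(k)\to_p|\varphi|^k\quad\text{if }k>k^*,\qquad\Pr\{\hat\rho(k)=1\}\to1\quad\text{if }k<k^* .$$

*Proof.* We may take $X_i$ standard normal. Assumption H holds with $\nu=(1-|\varphi|)/(1+|\varphi|)$ and any $\theta\in(0,\nu)$. By Mehler's formula, $P$ is self-adjoint with eigenvalues $\varphi^j$, $j\ge0$. Theorem 3, with $\theta$ small, gives both convergence statements.

Now let $k<k^*$, so that $\varphi\ne0$. Define $u>0$ by $f(u)=1/(na\log n)$. Let $Z$ count the $j\le n-k$ for which

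$$(\operatorname{sign}\varphi)^iX_{j+i}\in[u+2i,u+2i+1],\qquad i=0,\dots,k .$$

Each such event has probability $\exp\{-(1+k\nu)u^2/2+O(u)\}$. Hence $\mu=EZ=n^{\delta-(1-\delta)k\nu+o(1)}\to\infty$. Summability of the $\rho(j)$ gives $EZ^2\le\mu^2+C\mu$.

Let $Z'$ count those runs that have no other observation within $2a$ of any of their members. Given a run, (3.1) and reversibility bound the expected number of such other observations by $Ca\{nf(u)+\log n\}\to0$. Thus $EZ'\sim\mu$, and

$$\Pr(Z'>0)\ge(EZ')^2/EZ^2\to1 .$$

For a run counted by $Z'$, the estimated chain moves with probability one from $[X_j-a,X_j+a]$ to $[X_{j+k}-a,X_{j+k}+a]$ in $k$ steps. Both intervals have mass $1/n$ under $\hat f$, so the corresponding indicators have correlation one. ∎

Thus $\hat\rho(1)$ is consistent if $\delta<(1-|\varphi|)/2$, and tends to one if $\delta>(1-|\varphi|)/2$. The Gaussian reference bandwidths of Chen, Linton and Robinson (2001) have $\delta=1/6$, for which the dividing value is $|\varphi|=2/3$. At $\varphi=0.9$, for instance, the estimated chain has maximal correlation one at lags 1, 2 and 3 with high probability. At each later fixed lag it has asymptotically the correct value.

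## 4 Inconsistency of the Estimated Spectral Gap

We first give the lemma that turns a loop into an eigenvalue.

**Lemma 5** *Let $Q_0$ and $Q_1$ be stochastic matrices whose difference has rank one, and put $Q_s=(1-s)Q_0+sQ_1$. Suppose that every $\ell$th root of unity is an eigenvalue of $Q_1$. Then for $0<r<1$, the set $G=\{s\in[0,1]:\lambda(Q_s)\le r\}$ has Lebesgue measure*

$$|G|\le6e\,r^{\ell-1}.$$

*Proof.* The polynomial $\Delta_s(u)=\det(I-uQ_s)/(1-u)$ is affine in $s$, by the rank condition. By Jensen's formula,

$$m(s):=\frac1{2\pi}\int_0^{2\pi}\log|\Delta_s(e^{ix}/r)|\,dx=\sum_j\log^+\frac{|\lambda_j|}{r},$$

where the $\lambda_j$ are the eigenvalues of $Q_s$ with one copy of 1 removed. So $m=0$ on $G$, while $m(1)\ge(\ell-1)\log(1/r)$.

Suppose $|G|>0$. Every complex affine function $L$ satisfies

$$\frac1{|G|}\int_G\log|L(s)|\,ds\ge\log|L(1)|+\log\frac{|G|}{6e}.\tag{4.1}$$

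It suffices to check this for $L(s)=s-s_0$. If $|s_0|>2$, then $|L(s)|\ge|L(1)|/3$ on $[0,1]$. If $|s_0|\le2$, then $|L(1)|\le3$, and the left side of (4.1) is at least the average of $\log|x|$ over $|x|\le|G|/2$, which is $\log\{|G|/(2e)\}$.

Apply (4.1) to $L(s)=\Delta_s(e^{ix}/r)$ and average over $x$. This gives $0\ge m(1)+\log\{|G|/(6e)\}$, as required. ∎

**Theorem 6** *Let P, M, K, B and L hold.*

*(i) There is a constant $C$ such that, for every $0<x<1$,*

$$\liminf_{n\to\infty}\Pr(1-\hat\lambda<x)\ge e^{-C/x}.$$

*(ii) If in addition $w_t/v_t\ge t^{-b}$ for some $b>0$ and all small $t$, then $1-\hat\lambda=O_p(1/\log n)$.*

*Proof.* Fix a small $\varepsilon>0$, let $2\le\ell\le\log n$, and put $t=\varepsilon/(\ell na)$. The constants below do not depend on $\varepsilon$ or $\ell$.

Divide the line into *bins* of length $2a$. Call two points *neighbours* if their bins coincide or are adjacent. For large $n$ we can choose at least $w_t/(2v_t)$ disjoint intervals, called *blocks*, each a union of bins with length between $v_t/2$ and $v_t$. We choose them so that each block, together with the two bins adjoining it, lies in $J_t$.

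*Step 1: isolated loops occur.* For $j\le n-\ell-1$, let $\mathcal E_j$ be the event that

- $X_j,\dots,X_{j+\ell+1}$ lie in one block;
- $X_j$ and $X_{j+\ell}$ lie in the same bin;
- no other two of these observations are neighbours.

Let $\mathcal E_j'$ be the event that $\mathcal E_j$ occurs and no observation outside this stretch is a neighbour of one inside it. Let $Z$ and $Z'$ count the events $\mathcal E_j$ and $\mathcal E'_j$ that occur, and put $\mu=EZ$.

By L, the first observation of the stretch lies in a block with probability at least $cw_tt$. Given its predecessors, $X_{j+\ell}$ falls in the required bin with probability at least $ca/v_t$. Each of the other observations has an admissible set of length at least $v_t/2-6a(\ell+1)\ge v_t/4$, and so falls in it with conditional probability at least $c$. Hence

$$\mu\ge\varepsilon C^{-\ell}w_t/v_t .\tag{4.2}$$

By (3.1), $\tau\le C\log n$ on $J_t$. Since the transition density is bounded, $\Pr(\mathcal E_1\mid X_1=y)\le Ca$ for all $y$. For $i\ge1$, the Markov property therefore gives

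$$\Pr(\mathcal E_{j+\ell+1+i}\mid X_j,\dots,X_{j+\ell+1})\le\Pr(\mathcal E_1)+Ca\int|f_i(y\mid X_{j+\ell+1})-f(y)|dy .$$

Summing, and bounding the terms from overlapping stretches trivially, we get $EZ^2\le\mu^2+C\ell\mu$.

Now condition on a stretch satisfying $\mathcal E_j$. Its possible neighbours fill a subset of $J_t$ of length $O(\ell a)$. By (3.1), the expected number of later observations in this subset is at most

$$C\ell a(nt+\log n)\le C\varepsilon+o(1).$$

The same bound holds for earlier observations. Indeed the density of $X_{j-i}$ at $y$, given $X_j=z$, is $f(y)f_i(z\mid y)/f(z)$, which is at most $Cf_i(z\mid y)$ for $y,z\in J_t$. Thus $EZ'\ge\{1-C\varepsilon-o(1)\}\mu$, and

$$\Pr(Z'>0)\ge\frac{(EZ')^2}{EZ^2}\ge\frac{\{1-C\varepsilon-o(1)\}^2}{1+C\ell/\mu}.\tag{4.3}$$

*Step 2: a loop gives an eigenvalue.* On $\{Z'>0\}$, let $j$ be the first index for which $\mathcal E'_j$ occurs. This index is determined by the bins of the observations. Condition on all these bins, and on the values of all observations other than $X_{j+\ell}$. On its bin, $X_{j+\ell}$ then has density proportional to $f(x\mid X_{j+\ell-1})f(X_{j+\ell+1}\mid x)$. By L(ii), the variable $U=(X_{j+\ell}-X_j)/a\in(-2,2)$ has conditional density at most $C$.

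Observations that are not neighbours are at least $2a$ apart. So (2.2) gives $S_{ii}=1$ for $j<i<j+\ell$. The indices $j$ and $j+\ell$ form a separate diagonal block of $S$, equal to

$$\begin{pmatrix}1-s&s\\s&1-s\end{pmatrix},\qquad s=\sigma(U),\qquad\sigma(u)=\int\frac{K(x)K(x-u)}{K(x)+K(x-u)}\,dx .$$

No other entry of $S$ depends on $U$.

Let $Q_s$ be the matrix $\Pi S$ with $s$ regarded as a free parameter in $[0,1]$. Then $Q_1-Q_0$ has rank one. Under $Q_1$, the indices

$$j\to j+1\to\cdots\to j+\ell-1\to j$$

form a closed deterministic cycle, so every $\ell$th root of unity is an eigenvalue. Lemma 5 therefore applies, although the data can only produce $s\le1/2$.

To pass from $s$ to $U$, note that sums of log-convex functions are log-convex. The integrand defining $\sigma$ is therefore log-concave in $(x,u)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\sigma$ is log-concave. It is also even and positive on $(-2,2)$, with $\sigma(u)<\sigma(0)=1/2$ for $u\ne0$. Its slope is thus negative and bounded away from zero on compact subsets of $(0,2)$. It follows that

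$$\omega(h):=\sup_{|G|\le h}\big|\{u\in(-2,2):\sigma(u)\in G\}\big|\to0\quad\text{as }h\to0 .$$

Lemma 5 now yields

$$\Pr(\hat\lambda\le r\mid Z'>0)\le C\omega(6e\,r^{\ell-1}).\tag{4.4}$$

*Step 3: choice of $\ell$.* For (i), take $r=1-x$ and $\ell=1+\lceil R/x\rceil$, where $R$ is large enough that $C\omega(6e^{1-R})\le1/2$. Take $\varepsilon$ to be a small constant. Since $w_t\ge v_t$, (4.2)–(4.4) give $\liminf\Pr(\hat\lambda>r)\ge C^{-\ell}$, which proves (i).

For (ii), note that $t\le n^{-1/2}$ for large $n$. Take $\ell=\lfloor c\log n\rfloor$, with $c$ so small that (4.2) gives $\mu/\ell\to\infty$ for every $\varepsilon$. With $r=1-R/\ell$, (4.3) and (4.4) give

$$\limsup_{n\to\infty}\Pr(1-\hat\lambda\ge R/\ell)\le C\varepsilon+C\omega(6e^{1-R/2}).$$

Let $\varepsilon\to0$ and then $R\to\infty$. ∎

**Corollary 7** *Let K and B hold, and let the $\xi_i$ be independent standard normal variables.*

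*(i) Let $X_{i+1}=(\alpha_0+\alpha_1X_i^2)^{1/2}\xi_{i+1}$ be stationary, with $\alpha_0>0$ and $0<\alpha_1<1$. Then $\beta(j)=O(\alpha_1^j)$, but $\liminf\Pr(\hat\lambda>r)>0$ for every $r<1$.*

*(ii) Let $\{X_i\}$ be the stationary chain in which $X_{i+1}=X_i+\xi_{i+1}$ with probability $p<1$, and otherwise $X_{i+1}$ is a fresh standard Cauchy variable. This chain is uniformly ergodic, with $\beta(j)\le2p^j$. If $p=0$, then $\hat\lambda\to_p0$. If $p>0$, then $1-\hat\lambda=O_p(1/\log n)$, while $1-\hat\lambda\ge c/\log^2n$ with high probability.*

*Proof.* Assumption P is immediate in both cases.

For (i), run a chain started at $z$ and a stationary chain with the same innovations. After $j$ steps their squares differ in mean absolute value by at most $C(1+z^2)\alpha_1^j$. The $L^1$ distance between centred normal densities is Lipschitz in the variance when the variances are at least $\alpha_0$. This gives the inequality in M, with $\gamma=\alpha_1$ and $V=C(1+z^2)$.

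It is known that $\Pr(X_1>x)\sim cx^{-\chi}$ for some $\chi>2$ (de Haan, Resnick, Rootzén and de Vries, 1989). As a normal scale mixture, $f$ is symmetric and decreases in $|x|$, so $f(x)\sim c\chi|x|^{-\chi-1}$. Hence $Vf$ is bounded and integrable. Assumption L holds with $J_t=[x,2x]$ and $v_t=w_t=x$, where $x>0$ solves $f(x)=t$. Apply Theorem 6(i).

For (ii), when $p=0$ Theorem 3 applies with $\nu=1$ and $\theta=3/4$. When $p>0$, coupling at the first fresh draw gives M with $V=2$ and $\gamma=p$. Let $g$ be the Cauchy density and $g_k$ its convolution with $N(0,k)$. Then $f=(1-p)\sum_{k\ge0}p^kg_k$. The inequality $g(x-u)\le2(1+u^2)g(x)$ gives $g_k\le2(1+k)g$, and so $(1-p)g\le f\le Cg$. Assumption L holds with $J_t=[x,2x]$, $x=Ct^{-1/2}$ and $v_t=1$. Apply Theorems 2 and 6(ii). ∎

In the second example, an arbitrarily small amount of dependence moves the limit of the estimated mixing rate from zero to one.

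Wrapping the sample is not the cause of these effects. Suppose instead that $X_{n+1}$ is a further observation, and that the $n$ summands are weighted equally wherever $\hat f(z)=0$. Only the last row of $\Pi S$ changes. The proof of Theorem 6 is unaffected once the loop is also required to be isolated from $X_{n+1}$. In Theorem 3, the operator $\hat A$ changes by $O_p(1/(na))$ in norm, so part (i) still holds.

Each loop carries stationary mass of only $O(\ell/n)$. Our results therefore concern the global mixing rate, and do not imply that the bootstrap fails for any particular statistic. We have not treated the boundary case $k=k^*$ of Theorem 4 or kernels of unbounded support. Nor have we determined the limit law of the gap for ARCH data, or the exact power of $\log n$ in Corollary 7(ii).

## REFERENCES

Chatterjee, S. and Diaconis, P. (2020). Speeding up Markov chains with deterministic jumps. *Probab. Theory Related Fields* 178, 1193-1214.

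Chen, X., Linton, O. and Robinson, P.M. (2001). The estimation of conditional densities. STICERD Discussion Paper EM/01/415, London School of Economics.

Christensen, T.M. (2017). Nonparametric stochastic discount factor decomposition. *Econometrica* 85, 1501-1536.

Coste, S. (2023). Sparse matrices: convergence of the characteristic polynomial seen from infinity. *Electron. J. Probab.* 28.

Darolles, S., Florens, J.-P. and Gouriéroux, C. (2004). Kernel-based nonlinear canonical analysis and time reversibility. *J. Econometrics* 119, 323-353.

de Haan, L., Resnick, S.I., Rootzén, H. and de Vries, C.G. (1989). Extremal behaviour of solutions to a stochastic difference equation with applications to ARCH processes. *Stoch. Proc. Appl.* 32, 213-224.

Gobet, E., Hoffmann, M. and Reiss, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32, 2223-2253.

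Horowitz, J.L. (2003). Bootstrap methods for Markov processes. *Econometrica* 71, 1049-1082.

Hsu, D., Kontorovich, A., Levin, D.A., Peres, Y., Szepesvári, C. and Wolfer, G. (2019). Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.* 29, 2439-2480.

Meyn, S.P. and Tweedie, R.L. (1993). *Markov Chains and Stochastic Stability.* Springer-Verlag, London.

Nevanlinna, R. (1970). *Analytic Functions.* Springer-Verlag, Berlin.

Paparoditis, E. and Politis, D.N. (2002). The local bootstrap for Markov processes. *J. Statist. Plann. Inference* 108, 301-328.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335-343.

Qin, Q., Hobert, J.P. and Khare, K. (2019). Estimating the spectral gap of a trace-class Markov operator. *Electron. J. Statist.* 13, 1790-1822.

Rajarshi, M.B. (1990). Bootstrap in Markov-sequences based on estimates of transition density. *Ann. Inst. Statist. Math.* 42, 253-268.

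Robinson, P.M. (1983). Nonparametric estimators for time series. *J. Time Series Anal.* 4, 185-207.

Rosenblatt, M. (1970). Density estimates and Markov sequences. In *Nonparametric Techniques in Statistical Inference* (M.L. Puri, ed.) Cambridge University Press, Cambridge, 199-210.

Roussas, G. (1969). Nonparametric estimation of the transition distribution function of a Markov process. *Ann. Math. Statist.* 40, 1386-1400.

Simon, B. and Wolff, T. (1986). Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Comm. Pure Appl. Math.* 39, 75-90.

Zhang, Y. and Rohe, K. (2018). Understanding regularized spectral clustering via graph conductance. *Advances in Neural Information Processing Systems* 31.
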